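# How Long Can AdaBoost Be Run?

Claude

*Autonomous unpublished manuscript*

### A characterization for every base class of finite VC dimension

**Abstract.** AdaBoost is universally consistent if it is stopped after $n^{1-\varepsilon}$ rounds on $n$ samples. Bartlett and Traskin asked what happens between this bound and roughly $n^2$ rounds. We answer the question for general base classes of finite VC dimension. For a regular sequence $T_n=O(n^2)$, all diverging stopping times of order $o(T_n)$ are universally consistent if and only if random samples contain no subsets of proportional size which can be shattered with margin much larger than $T_n^{-1/2}$. When this condition fails, there is a distribution on which overfitting is harmful and no amount of further boosting repairs it. In particular, $n$ rounds are always safe. For halfspaces, oblique trees and ReLU networks of fixed size on $\mathbb R^d$, $d\ge2$, the critical number of rounds is $n^{1+1/d+o(1)}$.

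## 1 Introduction

AdaBoost [FS97] is known for resisting overfitting, even when the ensemble has more parameters than there are data points. Its consistency theory stops short of this regime. Bartlett and Traskin [BT07] proved that the classification error converges to the Bayes risk if the algorithm is stopped after $n^{1-\varepsilon}$ rounds. They noted that $O(n^2\log n)$ rounds suffice to fit the sample with linear base classifiers, and left the range in between open. Two questions have to be answered there: when AdaBoost begins to fit noise, and whether fitting noise damages its predictions.

Let $(X_i,Y_i)_{i\le n}$ be iid copies of $(X,Y)\in\mathcal X\times\{\pm1\}$, where $\mathcal X$ is a Polish space. With $\operatorname{sign}0=1$, set
$$
L(f)=\mathbb P(\operatorname{sign}f(X)\ne Y),\qquad R(f)=\mathbb E\,e^{-Yf(X)},\qquad R_n(f)=\frac1n\sum_{i=1}^ne^{-Y_if(X_i)}.
$$
Let $L^*$ and $R^*$ be the infima over measurable functions. A class $H$ of Borel functions $\mathcal X\to\{\pm1\}$ is *admissible* if it satisfies the following standard assumptions.

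- **(H1)** $H=-H$, and $H$ has VC dimension $V<\infty$.
- **(H2)** Every $h\in H$ is the pointwise limit of a sequence from a fixed countable class $H_0\subset H$.
- **(H3)** For every distribution, the infimum of $R$ over $\operatorname{span}H$ is $R^*$.

AdaBoost starts from $f_0=0$. In round $t$ it forms probability weights $w_i\propto e^{-Y_if_{t-1}(X_i)}$. It selects $h_t\in H$ whose *edge* $r_t=\sum_iw_iY_ih_t(X_i)$ is at least $\theta$ times the largest edge in $H$, and sets
$$
f_t=f_{t-1}+\alpha_th_t,\qquad \tanh\alpha_t=r_t.
$$
If $r_t=1$, it terminates and returns $h_t$ from then on. The constant $\theta\in(0,1]$ is fixed, and $\theta=1$ is the classical algorithm. Our results hold for every measurable rule of selecting $h_t$. A stopping rule $(t_n)$ is *universally consistent* if $\mathbb E\,L(f_{t_n})\to L^*$ for every distribution.

A class on $\mathbb R^d$ is *semialgebraic* if its members are described by a bounded number of polynomial inequalities of bounded degree. Examples are halfspaces, polynomial classifiers, oblique decision trees and thresholded ReLU networks of fixed size.

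**Theorem 1.** *Let $d\ge2$, let $H$ be an admissible semialgebraic class on $\mathbb R^d$ which contains the halfspaces, and let $t_n\to\infty$.*

1. *If $t_n=o(n^{1+1/d}/\log n)$, then $(t_n)$ is universally consistent.*
2. *If $t_n/n^{1+1/d}\to\infty$, then it is not.*
3. *If $H$ is the class of halfspaces, then $(t_n)$ is universally consistent if and only if $t_n=o(n^{1+1/d})$.*

The exponent depends on the dimension of the data, but not on the number of parameters of a base classifier. To describe the principle behind this, we say that a finite set $S$ is *$\gamma$-shattered* if the convex hull of the restrictions $h|_S$, $h\in H$, contains the cube $[-\gamma,\gamma]^S$. Equivalently,
$$
\max_{h\in H}\sum_{x\in S}u_xh(x)\ \ge\ \gamma\,\|u\|_1\qquad\text{for all }u\in\mathbb R^S.\tag{1}
$$
Let $\dim_\gamma(x_1,\dots,x_n)$ be the size of the largest $\gamma$-shattered subset of $\{x_1,\dots,x_n\}$. A *horizon* is a positive non-decreasing sequence $T_n\to\infty$ with $T_{2n}=O(T_n)$ and $T_n=O(n^2)$. Our main result is the following.

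**Theorem 2.** *For every admissible class $H$ and every horizon $(T_n)$, the following are equivalent.*

- **(a)** *For every distribution of $X$ and all $\gamma_n>0$ with $\gamma_n^2T_n\to\infty$, we have $\mathbb E\dim_{\gamma_n}(X_1,\dots,X_n)=o(n)$.*
- **(b)** *Every stopping rule with $t_n\to\infty$ and $t_n=o(T_n)$ is universally consistent.*

*If (a) holds, these rules satisfy $L(f_{t_n})\to L^*$ almost surely.*

*If (a) fails, then for every $p\in(0,\frac12)$ there are a distribution $Q$ on $\mathcal X$, a constant $c>0$, sample sizes $n_k\uparrow\infty$ and times $s_k=o(T_{n_k})$ with the following property. If $X\sim Q$ and $Y$ is independent of $X$ with $\mathbb P(Y=-1)=p$, then on samples of size $n_k$*
$$
\mathbb P\big(L(f_t)\ge L^*+c\ \text{ for all }t\ge s_k\big)\to1.\tag{2}
$$

Condition (a) involves neither labels nor an algorithm. Since (2) covers all late iterates at once, it also applies to data-dependent stopping times beyond $s_k$ and to arbitrarily long runs.

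**Corollary 3.** *Every admissible class has a critical exponent $\beta^*\in[1+1/\max(V,2),\,2]$ such that $t_n=\lceil n^\beta\rceil$ is universally consistent for $0<\beta<\beta^*$. If $\beta^*<2$, then no rule with $t_n\ge n^\beta$ for some $\beta>\beta^*$ is universally consistent.*

After reviewing earlier work, we collect dynamic and static estimates in Section 2. Section 3 proves the results above, except for the 'only if' statement in Theorem 1(3), which is proved in the appendix. Section 4 discusses their meaning and their limits.

### 1.1 Previous Work

Jiang [Jia04] showed that some iterate of AdaBoost is consistent under regularity assumptions. Consistency under norm or step size constraints is proved in [LV04, Zha04, ZY05]. The range $n^{1-\varepsilon}$ was obtained for unmodified AdaBoost in [BT07], building on [BRZ06], and for the logistic loss in [Tel13]. The proof in [BT07] counts the parameters of the ensemble and therefore cannot pass $n$ rounds. The time needed to fit the sample is studied in [Jia02, MM02].

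In [WOBM17], the authors argue that AdaBoost fits noise by harmless narrow spikes. Benign overfitting of $\ell_2$-boosting in high dimension is studied in [SLL26]. In fixed dimension, norm bounds have been used to show that interpolation is harmful in kernel and Sobolev spaces [RZ19, KSNM26].

The closest static results are those of Alon, Gonen, Hazan and Moran [AGHM23]. They introduced the worst case of $\dim_\gamma$ as the $\gamma$-VC dimension and estimated it by discrepancy theory. Discrepancy was applied to linear weak learners already in [MM02]. Condition (a) resembles the Vapnik–Chervonenkis criterion for the uniform law of large numbers, and our nested construction is related to the trees of shattered sets in [BHM+21].

The technique of turning a lower bound on a norm into a lower bound on training time through energy dissipation appears in work of Wojtowytsch and E [WE20] on mean field neural networks. We apply it to the norm which is needed to fit noise. Bounds on the step sizes of boosting of the kind used below appear in [BRZ06, BT07].

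## 2 Background

For $f\in\operatorname{span}H$, write
$$
\|f\|=\inf\Big\{\sum_j|a_j|\ :\ f=\sum_ja_jh_j,\ h_j\in H\Big\}.
$$
We denote the law of $X$ by $P$ and the empirical measure by $P_n$. By (H2), the classes $H$ and $H_0$ realize the same patterns on every finite set, and the suprema below are measurable.

### 2.1 Growth of the Ensemble Norm

Let $\Lambda_t=-\log R_n(f_t)$. The two lemmas in this section hold for every sample, as long as the algorithm has not terminated.

**Lemma 4.** *For $s\le t$ we have*
$$
\sum_{j\le t}r_j^2\le2\Lambda_t,\qquad \|f_t-f_s\|\le\sqrt{2(t-s)\Lambda_t}+\Lambda_t .
$$
*If $g\in\operatorname{span}H$ satisfies $g(X_i)=Y_i$ for all $i$, then $r_t\ge\theta/\|g\|$ and $\|f_t\|\le2\|g\|\Lambda_t/\theta$ for all $t$.*

*Proof.* Round $j$ multiplies $R_n$ by $\cosh\alpha_j-r_j\sinh\alpha_j=1/\cosh\alpha_j$. Hence $\Lambda_t=\sum_{j\le t}u_j$, where
$$
u_j=\log\cosh\alpha_j=-\tfrac12\log(1-r_j^2)\ge r_j^2/2.
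$$
Moreover $\alpha_j=u_j+\log(1+r_j)\le u_j+\sqrt{2u_j}$. Summing and applying Cauchy–Schwarz gives the bound on $\|f_t-f_s\|$.

If $g$ interpolates the labels, then $\sum_iw_iY_ig(X_i)=1$ for all weights, so the largest edge is at least $1/\|g\|$. By concavity of $\tanh$ on $[0,\infty)$, we have $u_j=\int_0^{\alpha_j}\tanh\ge\alpha_jr_j/2$. Thus $\sum_{j\le t}\alpha_j\le2\|g\|\Lambda_t/\theta$. ∎

The next lemma is a variant of arguments in [Jon87, BRZ06]. What matters for us is the quadratic dependence on $b$.

**Lemma 5.** *For $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $\theta$, with the following property. If $t\ge C_\varepsilon(1+b)^2$ and either $\|g\|\le b$ or $\|g-f_t\|\le b$, then $R_n(f_t)\le R_n(g)+\varepsilon$.*

*Proof.* Suppose that $R_n(f_t)>R_n(g)+\varepsilon$. Then $\Lambda_t\le\ell:=\log(1/\varepsilon)$. For $s<t$, convexity and $R_n(f_s)\le1$ give
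$$
\varepsilon<R_n(f_s)-R_n(g)\le R_n(f_s)\sum_iw_iY_i(g-f_s)(X_i)\le\|g-f_s\|\,r_{s+1}/\theta,
$$
where $w_i$ are the weights of round $s+1$. Put $j=s+1$ in the first case and $j=t-s$ in the second. By Lemma 4,
$$
\|g-f_s\|^2\le\big(b+\ell+\sqrt{2\ell j}\big)^2\le C\big((1+b)^2+j\big)
$$
with $C=C(\varepsilon)$. Therefore
$$
2\ell\ \ge\ \sum_{j=1}^t\frac{\theta^2\varepsilon^2}{C((1+b)^2+j)}\ \ge\ \frac{\theta^2\varepsilon^2}{C}\log\Big(1+\frac t{2(1+b)^2}\Big),
$$
which bounds $t/(1+b)^2$. ∎

### 2.2 Why Shattering?

Let $\mathcal A$ be a class of functions bounded by $1$ on a finite set. Its *shattering dimension* $\operatorname{vc}(\mathcal A,\tau)$ is the largest size of a subset $S$ with a level function $z$ such that, for every $\sigma\in\{\pm1\}^S$, some member of $\mathcal A$ is at least $z+\tau$ where $\sigma=1$ and at most $z$ where $\sigma=-1$.

Mendelson and Vershynin [MV03, Theorem 1] proved that the covering numbers satisfy
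$$
\log N(\mathcal A,\tau,L^2(\mu))\le C_1\operatorname{vc}(\mathcal A,c_1\tau)\log(2/\tau),\qquad 0<\tau<1,\tag{3}
$$
for every probability measure $\mu$, with absolute constants $c_1,C_1$. By Massart's finite class lemma, the Rademacher average of $\mathcal A$ on $n$ points is at most
$$
\tau+\sqrt{\tfrac2n\log N(\mathcal A,\tau,L^2(P_n))}.\tag{4}
$$
Let $[f]_\ell$ denote $f$ truncated to $[-\ell,\ell]$.

**Lemma 6.** *Assume that $\mathbb E\dim_{\varepsilon/B_n}(X_1,\dots,X_n)=o(n)$ for every $\varepsilon>0$. Then for every $\ell>0$,*
$$
\sup_{\|f\|\le B_n}\big(R([f]_\ell)-R_n([f]_\ell)\big)\to0\qquad\text{almost surely.}
$$

*Proof.* Consider $\mathcal A=\{[f]_\ell/\ell:\|f\|\le B_n\}$ on the sample. Let $S$ attain $\operatorname{vc}(\mathcal A,\tau)$, with witnesses $f_\sigma$. Truncation is monotone and 1-Lipschitz, so $\sigma\cdot(f_\sigma-f_{-\sigma})\ge\ell\tau$ at every point of $S$. For $u\in\mathbb R^S$ and $\sigma=\operatorname{sign}u$, this yields
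$$
\ell\tau\|u\|_1\le\sum_{x\in S}u_x(f_\sigma-f_{-\sigma})(x)\le2B_n\max_h\sum_{x\in S}u_xh(x).\tag{5}
$$
By (1), the set $S$ is $\ell\tau/(2B_n)$-shattered. Thus $\mathbb E\operatorname{vc}(\mathcal A,\tau)=o(n)$ for every $\tau$.

By (3) and (4), the expected Rademacher average of $\mathcal A$ tends to zero. The exponential is Lipschitz on $[-\ell,\ell]$, so symmetrization and contraction show that the expectation of the supremum tends to zero. Changing one observation changes the supremum by at most $e^\ell/n$. McDiarmid's inequality and the Borel–Cantelli lemma finish the proof. ∎

### 2.3 Discrepancy Estimates

Let $D(n)$ be the smallest number such that every set of at most $n$ points has signs $\chi$ with $\max_h\sum_x\chi_xh(x)\le D(n)$. Taking $u=\chi$ in (1) gives
$$
\dim_\gamma(x_1,\dots,x_n)\le D(n)/\gamma.\tag{6}
$$
Hence (a) holds whenever $T_n=O(n^2/D(n)^2)$.

**Theorem 7.** *Let $d>1$.*

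1. [Mat95] *If $H$ realizes $O(m^d)$ patterns on any $m$ points, then $D(n)=O(n^{\frac12-\frac1{2d}})$.*
2. [MWW93] *If any $m$ members of $H$ divide $\mathcal X$ into $O(m^d)$ classes, then $D(n)=O(n^{\frac12-\frac1{2d}}\sqrt{\log n})$.*

In the opposite direction we need a weighted form of Alexander's bound [Ale90], which we prove directly.

**Lemma 8.** *Let $d\ge2$, let $X$ be uniform on $[0,1]^d$, and put $b_n=n^{\frac12+\frac1{2d}}$. There is $c_0=c_0(d)>0$ such that, with probability at least $1/2$, the whole sample is $c_0/b_n$-shattered by halfspaces.*

*Proof.* Let $\rho_i=\min(1,\min_{j\ne i}|X_i-X_j|)$. Fix $u\in\mathbb R^n$ and let $\Delta=\max_h\sum_iu_ih(X_i)$. Add the point $X_0=(-1,0,\dots,0)$ with weight $u_0=-\sum_{i\ge1}u_i$. Since halfspaces realize the constant patterns, $|u_0|\le\Delta$. Put $\nu=\sum_{i\ge0}u_i\delta_{X_i}$.

For a unit vector $w$, the function $b\mapsto\nu\{x:w\cdot x\ge b\}$ is bounded by $2\Delta$ and vanishes for $|b|>\sqrt d$. Its Fourier transform has modulus $|\hat\nu(\tau w)|/|\tau|$. Plancherel's theorem and integration over $w$ give
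$$
I:=\int_{\mathbb R^d}|\hat\nu(\xi)|^2\,|\xi|^{-d-1}\,d\xi\le C\Delta^2 .
$$
Take a smooth radial function $\varphi\ne0$ supported in the ball of radius $1/2$. By Plancherel's theorem and scaling,
$$
\int_0^\infty s^{-d}\,\Big\|\sum_{i\ge0}u_i\,\varphi\Big(\frac{\cdot-X_i}s\Big)\Big\|_{L^2}^2\,ds=C_\varphi I.
$$
For $s<\rho_i$, the support of the $i$-th summand is disjoint from the others. The left side is therefore at least $\|\varphi\|_{L^2}^2\sum_{i\ge1}u_i^2\rho_i$. By Cauchy–Schwarz,
$$
\|u\|_1^2\le C\Delta^2\sum_i\rho_i^{-1}.
$$
Finally, since $d\ge2$,
$$
\mathbb E\rho_i^{-1}\le1+\int_1^\infty\min(1,Cns^{-d})\,ds\le C'n^{1/d}.
$$
Markov's inequality and (1) give the claim. ∎

## 3 The Onset of Overfitting

### 3.1 Consistency Before the Horizon

*Proof that (a) implies (b).* Let $t_n\to\infty$ and $t_n=o(T_n)$, and fix $\ell>0$. Put
$$
g_n=\min(1,\ell/\Lambda_{t_n})\,f_{t_n}.
$$
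If the algorithm has terminated with output $h$, put $g_n=\ell h$ instead and read $R_n(f_{t_n})$ as $0$. In both cases, $[g_n]_\ell$ has the same sign as the output. Lemma 4 and Jensen's inequality give
$$
\|g_n\|\le B_n:=\sqrt{2\ell t_n}+\ell,\qquad R_n(g_n)\le\max\big(R_n(f_{t_n}),e^{-\ell}\big).
$$
Truncation increases $R_n$ by at most $e^{-\ell}$.

For fixed $g\in\operatorname{span}H$, Lemma 5 and the law of large numbers give $\limsup R_n(f_{t_n})\le R(g)$ almost surely. By (H3), we may replace $R(g)$ by $R^*$. Since $B_n^2=o(T_n)$, condition (a) allows us to apply Lemma 6, and
$$
\limsup_nR([g_n]_\ell)\le R^*+2e^{-\ell}\qquad\text{almost surely.}
$$
Every $f$ satisfies $L(f)-L^*\le\sqrt{2(R(f)-R^*)}$ by [Zha04]. Hence $\limsup L(f_{t_n})\le L^*+2e^{-\ell/2}$ almost surely, and we let $\ell\to\infty$. ∎

This direction uses no property of $(T_n)$ besides (a).

### 3.2 Cells Which Are Expensive to Split

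For the converse, we must prevent AdaBoost from confining its mistakes to negligible sets. We build a distribution which, at infinitely many scales, consists of clusters on which an ensemble of moderate norm is almost constant.

Assume that (a) fails. Then there are a distribution $P$, a number $\varepsilon>0$ and margins with $\gamma_m^2T_m\to\infty$ such that
$$
\mathbb E\dim_{\gamma_m}(X_1,\dots,X_m)\ge4\varepsilon m
$$
for infinitely many $m$. We only consider these $m$.

By Lusin's theorem, there is a compact set $K$ with $P(K)\ge1-\varepsilon$ on which all members of $H_0$ are continuous. A *cell* of a compact set $F\subset K$ is a non-empty subset of $F$ obtained by prescribing the values of finitely many members of $H_0$. Cells are open and closed in $F$.

**Lemma 9.** *There is a non-empty compact set $F\subset K$ with the following property. For any cells $U_1,\dots,U_J$ of $F$ there is $a>0$ such that, for infinitely many $m$, some $\gamma_m$-shattered set of at most $m$ points has at least $am$ points in each $U_j$.*

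*Proof.* Choose a largest $\gamma_m$-shattered subset of the sample, and let $S_m$ be its intersection with $K$. The choice can be made measurably, because shattering depends only on the patterns of $H_0$. Subsets of shattered sets are shattered.

The random measure $\mu_m=\frac1m\sum_{x\in S_m}\delta_x$ has mass at most $1$ and expected mass at least $3\varepsilon$. With probability at least $2\varepsilon$, it therefore belongs to the weakly compact set $\mathcal M$ of measures on $K$ with mass in $[\varepsilon,1]$. It follows that some $\mu\in\mathcal M$ satisfies
$$
\limsup_m\mathbb P(\mu_m\in\mathcal N)>0\qquad\text{for every weak neighborhood $\mathcal N$ of $\mu$.}
$$
Otherwise, a finite cover of $\mathcal M$ would give $\mathbb P(\mu_m\in\mathcal M)\to0$. Let $F$ be the support of $\mu$.

Write $U_j=F\cap W_j$ with $W_j$ open in $K$, and let $3a=\min_j\mu(U_j)>0$. Choose $O\supset F$ open in $K$ with $P(O\setminus F)<a$. The set
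$$
\mathcal N=\{\nu:\nu(O\cap W_j)>2a\text{ for all }j\}
$$
is a neighborhood of $\mu$. With probability tending to one, fewer than $am$ sample points lie in $O\setminus F$. For infinitely many $m$, this event intersects $\{\mu_m\in\mathcal N\}$. On the intersection, $|S_m\cap U_j|\ge am$ for all $j$. ∎

We fix this set $F$. Every cell contains arbitrarily large shattered sets. Consequently, $H_0$ has infinitely many distinct restrictions to every cell, and every cell contains arbitrarily many disjoint cells.

**Lemma 10.** *Let $C_1,\dots,C_N$ be disjoint cells. Each of the following properties can be achieved by replacing them with smaller cells.*

1. *No $h\in H$ is non-constant on more than $V$ of the cells.*
2. *For each $i$, a function of norm at most $1$ equals $1$ on $C_i$ and vanishes on the other cells.*

*Proof.* (1) Choose $(x_i)\in\prod_iC_i$ for which the set of patterns $\mathcal T=\{(h(x_i))_i:h\in H\}$ has maximal size. Let a finite class $H'\subset H_0$ realize $\mathcal T$. Shrink $C_i$ to the set of its points which agree with $x_i$ on $H'$.

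On every tuple from the new cells, $H$ realizes all patterns in $\mathcal T$, and by maximality no others. Suppose that $h$ is non-constant on $C_i$ for all $i\in I$. As we vary the representatives of these cells, $h$ produces all $2^{|I|}$ patterns on $I$. They are all restrictions of patterns in $\mathcal T$. Thus $\{x_i:i\in I\}$ is shattered in the classical sense, and $|I|\le V$.

(2) Fix $i$ and pick $x_j\in C_j$ for $j\ne i$. There are finitely many patterns on these points, but infinitely many restrictions of $H_0$ to $C_i$. Hence some $h,h'\in H_0$ agree at all $x_j$, $j\ne i$, and differ at a point $x_i\in C_i$. Shrink each cell around its chosen point so that $h$ and $h'$ are constant on it. Then one of $\pm(h-h')/2$ is the required function. Repeat this for each $i$. Later shrinking preserves what has been achieved. ∎

### 3.3 Inconsistency After the Horizon

*Proof of (2).* Fix $p\in(0,\frac12)$ and choose $\delta>0$ so small that
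$$
2\delta+2\sqrt\delta+24V\delta/\theta\le p/4.\tag{7}
$$

**Step 1: The distribution.** We construct nested generations of disjoint cells, starting with $F$ as generation $0$. Let $U_1,\dots,U_J$ be generation $k-1$, and take $a$ and $m$ from Lemma 9. Select $\lceil am\rceil$ points of the shattered set in each $U_j$, and put
$$
N=J\lceil am\rceil,\qquad n=\lceil\delta N\rceil,\qquad\gamma=\gamma_m.
$$
Then $\delta am\le n\le N\le m$. Since $(T_n)$ is a horizon, $T_n/T_m$ is bounded below by a positive constant independent of $m$. We take $m$ so large that $n_k:=n$ exceeds $n_{k-1}$ and
$$
\gamma^2T_n\ge k.\tag{8}
$$

Choose a finite subclass of $H_0$ which realizes all patterns of $H$ on the $N$ selected points. Around each point, form the cell inside its $U_j$ on which this subclass is constant. These cells are disjoint, since the points are shattered. Shrink them by Lemma 10(1), and call the results *clusters* $C_1,\dots,C_N$. They have two properties.

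- **(P1)** For every $v\in[-1,1]^N$, a function of norm at most $1/\gamma$ equals $v_i$ on $C_i$ for all $i$.
- **(P2)** Every $f\in\operatorname{span}H$ satisfies $\sum_i\operatorname{osc}_{C_i}f\le2V\|f\|$, where $\operatorname{osc}=\sup-\inf$.

Choose $N^2$ disjoint cells in each cluster and apply Lemma 10(2) to all $N^3$ of them. The resulting cells form generation $k$.

Let $Q_k$ be uniform on a set with one point in each cell of generation $k$, and let $Q$ be a weak limit point of $(Q_k)$ on the compact set $F$. Cells are open and closed, and all cells of one generation have equally many descendants. Hence $Q$ gives mass $N^{-3}$ to each cell of generation $k$ and mass $1/N$ to each of the corresponding clusters.

**Step 2: A typical sample.** Draw $n=n_k$ observations. Call a point *lonely* if no other sample point lies in its cluster. As $k\to\infty$, the following statements hold with probability tending to one.

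- The points lie in distinct cells of generation $k$. This fails with probability at most $n^2/N^3\le1/N$.
- At most $2\delta n$ points are not lonely. Their expected number is at most $n(n-1)/N\le\delta n$, and moving one point changes the number by at most $2$, so McDiarmid's inequality applies.
- At least $pn/2$ labels are negative.
- No $h\in H$ matches all labels, so AdaBoost never terminates. By Sauer's lemma, this fails with probability at most $(n+1)^V(1-p)^n$.

We work on this event from now on.

**Step 3: The noise is fitted at small cost.** By (P1), there is $g_0$ with $\|g_0\|\le1/\gamma$ which equals $Y_i$ at the lonely points and vanishes at the other sample points. Then $R_n(\log(1/\delta)\,g_0)\le3\delta$. Lemma 5 gives
$$
R_n(f_t)\le4\delta\qquad\text{for all }t\ge s_k:=\big\lceil C_\delta\big(1+\gamma^{-1}\log(1/\delta)\big)^2\big\rceil.\tag{9}
$$
Since $\gamma\le1$, it follows from (8) that $s_k=O(T_n/k)$.

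The functions from Lemma 10(2) correct $g_0$ at each remaining sample point, at a cost of at most $1$ per point. We obtain $g$ with $g(X_i)=Y_i$ for all $i$ and $\|g\|\le\gamma^{-1}+2\delta n$. By (8) and $T_n=O(n^2)$, we have $\gamma^{-1}=o(n)$. Thus $\|g\|\le3\delta n$ for large $k$, and Lemma 4 gives
$$
\|f_t\|\le6\delta n\Lambda_t/\theta\qquad\text{for all }t.\tag{10}
$$

**Step 4: The mistakes spread.** Let $t\ge s_k$, so that $\Lambda_t>0$. A point with $Y_if_t(X_i)\le\Lambda_t/2$ contributes at least $e^{-\Lambda_t/2}$ to $nR_n(f_t)=ne^{-\Lambda_t}$. By (9), there are at most $ne^{-\Lambda_t/2}\le2\sqrt\delta\,n$ such points. By (P2) and (10), the oscillation of $f_t$ reaches $\Lambda_t/2$ on at most $24V\delta n/\theta$ clusters.

In view of (7), at least $pn/4$ lonely points have $Y_i=-1$, satisfy $f_t(X_i)<-\Lambda_t/2$, and lie in a cluster with oscillation below $\Lambda_t/2$. The function $f_t$ is negative on the whole of each such cluster, while the Bayes classifier is $+1$. Therefore
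$$
L(f_t)-L^*=(1-2p)\,Q(f_t<0)\ge(1-2p)\frac{pn}{4N}\ge(1-2p)\frac{p\delta}4 .
$$
This proves (2). ∎

To see that (b) fails, take $t_{n_k}=\max(s_k,\lceil\sqrt{T_{n_k}}\rceil)$, and $t_n=\lceil\sqrt{T_n}\rceil$ for all other $n$. The proof of Theorem 2 is complete.

### 3.4 Critical Exponents

*Proof of Corollary 3.* Let $\beta^*$ be the supremum of all $\beta\in(0,2]$ for which $T_n=n^\beta$ satisfies (a). Sauer's lemma, Theorem 7(1) and (6) give $\beta^*\ge1+1/\max(V,2)$. For $\beta<\beta^*$, apply (b) with a larger exponent which satisfies (a). If $\beta^*<2$ and $\beta>\beta^*$, apply (2) with $T_n=n^{\min(\beta,2)}$. ∎

*Proof of Theorem 1.* A family of $m$ polynomials of bounded degree on $\mathbb R^d$ has $O(m^d)$ sign patterns, see [Mat99, Chapter 5]. Thus Theorem 7(2) applies, and part 1 follows from (6) and Section 3.1. Halfspaces realize $O(m^d)$ patterns on $m$ points, so Theorem 7(1) gives the 'if' statement of part 3 in the same way.

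For part 2, choose a non-decreasing sequence $\omega_n\to\infty$ with $\omega_{2n}\le2\omega_n$, growing so slowly that
$$
T_n:=\omega_nn^{1+1/d}\le\min(t_n,n^2)
$$
for large $n$. By Lemma 8, this horizon violates (a) with $\gamma_n=c_0/b_n$. Since $t_{n_k}\ge s_k$ for large $k$, inconsistency follows from (2). The rest of part 3 is proved in the appendix. ∎

**Remark 11.** The examples named before Theorem 1 are admissible once they are closed under negation. For (H2), approximate the parameters by rationals and lower each threshold by an amount which vanishes more slowly than the approximation error.

For (H3), note that $R$ is continuous under uniformly bounded almost sure convergence. Starting from the span of the halfspaces, such limits give trigonometric polynomials, then compactly supported continuous functions, and then all bounded Borel functions. Finally, $R([f]_\ell)\le R(f)+e^{-\ell}$.

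## 4 Discussion

### 4.1 Interpretation

Lemma 4 shows that $t$ rounds buy a norm of order at most $\sqrt t$ while the empirical risk stays bounded away from zero. Lemma 5 shows that AdaBoost competes with every ensemble whose norm is a small multiple of $\sqrt t$. If fitting noise on a fixed fraction of the sample requires norm $1/\gamma$, overfitting therefore begins after about $\gamma^{-2}$ rounds.

Finite VC dimension is what makes this overfitting harmful. A base classifier can split at most $V$ of our clusters, so hiding a fixed fraction of the labels in spikes costs a norm of order $n$, relative to the margin. By (10), AdaBoost never spends more than a small multiple of this.

### 4.2 Implications and Open Questions

Counting parameters underestimates the safe number of rounds by a polynomial factor for every admissible class. The geometry of the base class determines the size of this factor. Oblique trees have critical exponent $1+1/d$. Admissible classes of axis-parallel trees of bounded size have critical exponent $2$, by (6) and the bound $O(\log^{d-1/2}n)$ on the discrepancy of boxes [Nik17].

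Theorem 2 leaves two boundary cases undecided. If a horizon satisfies (a), it makes no statement about stopping rules of exactly that order. The appendix settles this case for halfspaces. If (a) holds even for $T_n=n^2$, as it does for thresholds on the line, it makes no statement about longer runs. Our results are asymptotic for a fixed base class and the exponential loss. They do not cover base classes which grow with the sample.

## A The Endpoint for Halfspaces

Let $H$ be the class of halfspaces, let $d\ge2$, and let $X$ be uniform on $[0,1]^d$. Recall that $b_n^2=n^{1+1/d}$. We show that inconsistency occurs for this input distribution, and already at $t_n\asymp b_n^2$. The following lemma excludes narrow spikes.

**Lemma 12.** *For all $A,\eta>0$ there is $C$ such that, for large $n$, every sample-dependent $f$ with $\|f\|\le Ab_n$ satisfies*
$$
\mathbb E\,P_n(f\le-1)\le\eta+C\sqrt{\mathbb E\,P(f<0)}.
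$$

*Proof.* **Step 1: Companions.** Fix an integer $k\ge2/\eta$ and a small $\delta\in(0,1)$. Divide the cube into $M=\lceil n^{1/d}/\delta\rceil^d$ congruent subcubes. Given the sample, draw independent uniform points $X_i^1,\dots,X_i^k$ from the subcube of $X_i$. The tuples $Z_i=(X_i,X_i^1,\dots,X_i^k)$ are iid and have exchangeable coordinates.

Let $\pi$ denote truncation to $[0,1]$, and put
$$
\psi_f(Z_i)=\min_{l\le k}\pi\big(f(X_i^l)-f(X_i)\big).
$$
This is positive only if $X_i$ is the unique minimizer of $f$ in its tuple. Hence $\mathbb E\psi_f\le1/(k+1)\le\eta/2$ for fixed $f$. On the other hand,
$$
P_n(f\le-1)\le\frac1n\sum_i\psi_f(Z_i)+\sum_{l\le k}\frac1n\#\{i:f(X_i^l)<0\}.
$$
Given the sample, each term of the last sum has expectation
$$
\sum_UP_n(U)P(f<0\mid U)\le\Big(M\sum_UP_n(U)^2\Big)^{1/2}P(f<0)^{1/2},
$$
where $U$ runs over the subcubes. Moreover $\mathbb E\,M\sum_UP_n(U)^2\le1+M/n$, which is bounded in $n$. By Cauchy–Schwarz and symmetrization, it remains to make the expected Rademacher average of $\{\psi_f:\|f\|\le Ab_n\}$ smaller than $\eta/4$.

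Let $\mathcal A_l$ be the class of functions $i\mapsto\pi(f(X_i^l)-f(X_i))$ on $\{1,\dots,n\}$. Combining $\tau$-nets of the $k$ classes $\mathcal A_l$ gives a $\tau\sqrt k$-net of the functions $\psi_f$. By (3) and (4), it suffices to prove that, with probability tending to one,
$$
\operatorname{vc}(\mathcal A_l,\tau)\le C(A,\tau,d)\,\delta^{1/4}n\qquad\text{for each fixed }\tau>0.\tag{11}
$$
We may then choose first $\tau$ and afterwards $\delta$ small.

**Step 2: Proof of (11).** If a halfspace separates $X_i$ from $X_i^l$, then $X_i$ lies within distance $\sqrt d\,\delta n^{-1/d}$ of its boundary. By the relative VC inequality [BBL05, Section 5], with probability tending to one all slabs $S$ satisfy $P_n(S)\le2P(S)+C\log n/n$. Since $d\ge2$, for large $n$ every halfspace then separates at most $s:=C\delta n^{1-1/d}$ pairs.

Let $I$ be a set of $m$ indices which attains $\operatorname{vc}(\mathcal A_l,\tau)$. Let $\Phi\subset\mathbb R^I$ consist of the vectors $\frac12(h(X_i^l)-h(X_i))_{i\in I}$, $h\in H$. They have Euclidean length at most $\sqrt s$. The argument for (5) gives
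$$
\tau\|u\|_1\le4Ab_n\max_{\phi\in\Phi}\langle u,\phi\rangle\qquad\text{for all }u\in\mathbb R^I.\tag{12}
$$

We find a suitable $u$ by chaining, as in [Mat95]. Haussler's packing lemma [Mat99, Lemma 5.14] states that a family of halfspaces which differ pairwise on more than $q$ out of at most $2n$ points has $O((n/q)^d)$ members. The squared distance of two vectors in $\Phi$ is at most twice the number of points at which the halfspaces differ.

Put $\rho_j=2^{-j}\sqrt s$, $\lambda_j=2^{j/2}\delta^{-1/4}$ and $\Phi_0=\{0\}$. For $j\ge1$, let $\Phi_j$ be a maximal $\rho_j$-separated subset of $\Phi$. Then $\Phi_j=\Phi$ for large $j$, and
$$
|\Phi_j|\le C(n/\rho_j^2)^d\le C'n\lambda_j^{4d}.
$$
Link each element of $\Phi_j$ to a nearest element of $\Phi_{j-1}$. Their difference $v$ has length at most $\rho_{j-1}$. Let $\mathcal K$ be the set of $u$ with $|\langle u,v\rangle|\le\lambda_j\rho_{j-1}$ for all links at all levels $j$. Telescoping shows that, for $u\in\mathcal K$,
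$$
\max_{\phi\in\Phi}\langle u,\phi\rangle\le\sum_{j\ge1}\lambda_j\rho_{j-1}\le C\delta^{1/4}n/b_n.\tag{13}
$$

By Šidák's inequality [Šid67], the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $\sum_j\lambda_j^{4d}e^{-\lambda_j^2/2}\le C\sum_j\lambda_j^{-4}\le C\delta$, the measure of $\mathcal K$ is at least
$$
\prod_{j\ge1}\big(1-e^{-\lambda_j^2/2}\big)^{|\Phi_j|}\ge e^{-C_2\delta n}.
$$
If $m\le C_2\delta n$, then (11) holds. Otherwise $\mathcal K$ has measure at least $e^{-m}$, while the ball $\{\|u\|_1\le m/7\}$ has measure at most
$$
(2\pi)^{-m/2}\,\frac{(2m/7)^m}{m!}<e^{-m}.
$$
Some $u\in\mathcal K$ thus has $\|u\|_1>m/7$. Now (12) and (13) give (11). ∎

*Proof of the 'only if' statement in Theorem 1(3).* Suppose that $t_n\ge cb_n^2$ along a subsequence, to which we restrict. With $c_0$ from Lemma 8, set
$$
\lambda=c\theta^2c_0^2/2,\qquad\kappa=(1-e^{-\lambda/2})/10.
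$$
Let $Y$ be independent of $X$ with $\mathbb P(Y=-1)=\frac12-\kappa$.

Let $G_n$ be the event that the sample is $c_0/b_n$-shattered, no halfspace matches all labels, and at least $(\frac12-2\kappa)n$ labels are negative. Then $\liminf\mathbb P(G_n)\ge1/2$. On $G_n$, Lemma 4 shows that $\Lambda:=\Lambda_{t_n}\ge\lambda$ and that $f:=2f_{t_n}/\Lambda$ has norm at most $4b_n/(\theta c_0)$. Outside $G_n$, put $f=0$.

On $G_n$, split $e^{-\Lambda}=R_n(f_{t_n})=R^++R^-$ into the contributions of positive and negative labels. Let $b=\kappa^2$, and let $h\in H$ equal $1$ on the cube. For large $n$, Lemma 5 with $g=f_{t_n}-bh$ and $\varepsilon=b^2$ gives
$$
e^{-\Lambda}\le e^{-\Lambda}\cosh b-(R^--R^+)\sinh b+b^2.
$$
Hence $R^--R^+\le2b$, and so $R^-\le\frac12e^{-\Lambda}+\min(e^{-\Lambda},b)$. The fraction of points with $Y_i=-1$ and $f(X_i)>-1$ is therefore at most
$$
e^{\Lambda/2}R^-\le\tfrac12e^{-\lambda/2}+\sqrt b=\tfrac12-4\kappa.
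$$
It follows that $P_n(f\le-1)\ge2\kappa$ on $G_n$. Lemma 12 with $\eta=\kappa/2$ yields $\liminf\mathbb E\,P(f<0)>0$. Since $L(f_{t_n})-L^*\ge2\kappa P(f<0)$, the rule $(t_n)$ is not consistent. ∎
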